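\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A small-cost limit for singular mean-field regime-switching control of inter-bank reserves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear-quadratic inter-bank model of Ganet Som\'e and Korveh, with jumps allowed at the switching times, when the unit cost of the singular control is multiplied by $\delta\to0$. The volatility is positive and the quadratic costs are strictly convex. We find the exact condition on the regime-dependent singular coefficient under which the optimal cost tends to zero. When the control lowers the reserve in every regime, the optimal cost is equivalent to an explicit multiple of $\delta^{2/3}$ if there are no downward jumps, and of $\delta^{1/2}$ otherwise. Every asymptotically optimal policy then lowers the mean reserve along an explicit curve, by an amount of order $\delta^{-1/3}$ or $\delta^{-1/2}$ respectively. We also identify the distribution of the reserves around their mean. In the case with downward jumps, the cost per bank for $N$ cooperating banks is equivalent to the mean-field cost if and only if $N\delta^{1/2}\to\infty$.
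\end{abstract}

\section{Introduction}

In the model of inter-bank borrowing and lending of Carmona, Fouque and Sun \cite{CFS}, each bank is penalised for the distance between its reserve and the mean reserve. Ganet Som\'e and Korveh \cite{GK} added regime switching and a nondecreasing singular control, whose coefficient depends on the regime and which carries a proportional transaction cost. Their maximum principle describes optimal controls through an adjoint process. They observed that this process has mean zero, and that its equation cannot be solved explicitly when the rate of mean reversion depends on the regime.

In this paper, we ask what happens in that model when transactions become cheap. Suppose that the singular control can only lower a reserve. A bank that has dropped below the mean cannot use it to return, so one might expect a positive cost to remain in the limit. However, the mean is itself controlled, and lowering all the other reserves has the same effect as raising one. The question is whether this collective action removes the dispersion, at what cost, and what it does to the mean reserve.

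One-sided singular control is classical through the monotone follower problem \cite{KS}. The closest mean-field result is that of Amato, Cannerozzi and Ferrari \cite{ACF}. For a Brownian monotone follower problem with a fixed unit cost, which includes the variance as a running cost, they characterise the optimal boundary by a nonlinear integral equation. Stationary mean-field singular problems are solved in \cite{Can} and, with regime switching and a two-sided control, in \cite{AidCF}. Small proportional costs have been studied extensively for a single agent who acts in both directions around a given target (see, for example, \cite{CRT,JS,ST}); the exponent $2/3$ is familiar from that literature. For a class of linear-quadratic games with regular controls, Priuli \cite{Pri} proved that the cheap control limit and the mean-field limit commute. We are not aware of earlier small-cost asymptotics for a one-sided mean-field problem. Here the target is determined by the control, and it diverges in the limit.

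We assume throughout that the volatility is positive and that the quadratic costs are strictly convex. We first show that the optimal cost vanishes in the limit exactly when, on a dense set of times, the singular coefficient has the same strict sign in all regimes. For a control that always lowers the reserve, we then obtain the leading term of the cost. Its exponent changes from $2/3$ to $1/2$ as soon as a change of regime can cause a downward jump. In both cases, every asymptotically optimal policy drains the system at a diverging speed, which we compute. Finally, we find the order of the cost for a finite number of banks, uniformly in that number. With downward jumps, a fixed number of banks and the mean-field model have different exponents, and we determine how many banks are needed for the mean-field cost to be correct to leading order.

The upper bounds use reflection at a moving barrier. The idea that pushing only the extreme members keeps a population together and makes it travel is known from Atlas models \cite{BFK}. The exponential law and the third moment that appear below are classical in queueing theory \cite{Asm}. The lower bounds use convex duality \cite{Bis}, in a form close to the sufficient maximum principles of \cite{CH,GK}. Approximate dual processes were used for small transaction costs in \cite{KL}. Our main task is to construct such processes with mean zero and subject to a one-sided constraint.

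The paper is arranged as follows. Section \ref{sec:model} describes the model. Section \ref{sec:main} contains the main results and their proofs. Section \ref{sec:app} makes them explicit for two regimes, and Section \ref{sec:conc} concludes. Three auxiliary lemmas are proved in Appendix \ref{sec:aux}.

\section{A singular mean-field regime-switching inter-bank model and the control problem}\label{sec:model}

Fix $T>0$ and a filtered probability space satisfying the usual conditions. It carries a Brownian motion $B$ and an independent Markov chain $\alpha$, both with respect to the filtration. The chain has states $e_1,\dots,e_D$, a deterministic initial state, and constant rates $\zeta_{ij}>0$ for $i\ne j$. Put $\pi_i(t)=\Pb(\alpha(t)=e_i)$. Let $\Phi_j$ count the jumps into $e_j$. Its intensity is $\lambda_j(t)=\sum_{i\neq j}\zeta_{ij}\ind_{\{\alpha(t-)=e_i\}}$, and $\tilde\Phi_j=\Phi_j-\int_0^\cdot\lambda_j\,\dd t$.

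The reserve of a representative bank satisfies $X(0)=x_0$ and
\begin{equation}\label{state}
\begin{split}
\dd X(t)&=\big[a(t,\alpha(t))(\E[X(t)]-X(t))+b(t,\alpha(t))u(t)\big]\dd t+\dd M(t)-c(t,\alpha^\flat(t))\,\dd\xi(t),\\
\dd M(t)&=\sigma(t,\alpha(t))\,\dd B(t)+\sum_{j=1}^D\gamma^j(t,\alpha(t-))\,\dd\tilde\Phi_j(t),\qquad M(0)=0.
\end{split}
\end{equation}
Here $\alpha^\flat(t)$ stands either for $\alpha(t)$ or for $\alpha(t-)$. Both conventions occur in \cite{GK}, and our results hold for each. For $\delta\ge0$ the cost is
\begin{equation}\label{cost}
\begin{split}
J_\delta(u,\xi)=\E\Big[&\int_0^T\Big\{\frac12u^2-\varrho u(\E[X]-X)+\frac\varepsilon2(\E[X]-X)^2\Big\}\dd t\\
&+\frac\beta2(\E[X(T)]-X(T))^2+\delta\int_{(0,T]}\kappa(t,\alpha^\flat(t))\,\dd\xi(t)\Big].
\end{split}
\end{equation}
The model of \cite[Section 4]{GK} has $\sigma$ constant, $\gamma=0$ and $\kappa$ independent of the regime. The jump term is taken from the general state equation of that paper.

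\begin{definition}
A pair $(u,\xi)$ is admissible if $u$ is progressively measurable, $\xi$ is adapted, nondecreasing and c\`adl\`ag with $\xi(0)=0$, and $\E[\int_0^Tu^2\dd t+\xi(T)^2]<\infty$. We write $V(\delta)$ for the infimum of $J_\delta$ over such pairs. A family $(u^\delta,\xi^\delta)$ is asymptotically optimal if $J_\delta(u^\delta,\xi^\delta)/V(\delta)\to1$ as $\delta\downarrow0$.
\end{definition}

\begin{assumption}\label{ass}
The following conditions are in force throughout.
\begin{itemize}
\item[$(\mathcal C1)$] The functions $a,b,\sigma,\gamma^j,c,\kappa$ are continuous in $t$, with $\sigma>0$ and $\kappa>0$.
\item[$(\mathcal C2)$] $\beta>0$ and $\mu:=\varepsilon-\varrho^2>0$.
\end{itemize}
\end{assumption}

The linear equation \eqref{state} has a unique solution, and $\E[\sup_tX(t)^2]<\infty$. We usually omit the arguments of the coefficients, and write $\|f\|^2=\E\int_0^Tf(t)^2\dd t$. With
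\[
Y=X-\E[X],\qquad w=u+\varrho Y,\qquad A=a+\varrho b,\qquad K=\int_0^\cdot c\,\dd\xi,
\]
the problem becomes
\begin{equation}\label{reduced}
\begin{split}
\dd X&=(-AY+bw)\,\dd t+\dd M-\dd K,\\
J_\delta&=\frac12\|w\|^2+\frac\mu2\|Y\|^2+\frac\beta2\E[Y(T)^2]+\delta\,\E\int\kappa\,\dd\xi .
\end{split}
\end{equation}

We also consider $N\ge2$ cooperating banks, driven by independent copies $(B^n,\alpha^n)$ of $(B,\alpha)$. Write $\av{f}=N^{-1}\sum_nf^n$. Each bank has the dynamics \eqref{state} and the cost \eqref{cost}, with $\av{X(t)}$ in place of $\E[X(t)]$. All controls may use the joint filtration. We denote by $V_N(\delta)$ the infimum of the average of the $N$ costs. Formula \eqref{reduced} holds for each bank with $Y^n=X^n-\av X$.

\section{Main results and proofs}\label{sec:main}

\subsection{Main results}

We begin with the limit of the optimal cost.

\begin{theorem}[Vanishing of the cost]\label{thm:zero}
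Under Assumption \ref{ass}, $\lim_{\delta\downarrow0}V(\delta)=0$ if and only if the set
\[
\mathcal O=\{t\in[0,T]:\ c(t,e_i)c(t,e_j)>0\text{ for all }i,j\}
\]
is dense in $[0,T]$.
\end{theorem}

The remaining results concern a control that always acts in the same direction.

\begin{assumption}\label{ass2}
$c(t,e_i)>0$ for all $t$ and $i$.
\end{assumption}

The case $c<0$ follows by changing the sign of $X$. Let $k=\kappa/c$ be the price of lowering a reserve by one unit, and let $g_j(t)=\gamma^j(t,\alpha(t-))^-$ be the size of a downward jump. Define
\[
\bar k(t)=\E[k(t,\alpha(t))],\qquad S(t)=\E[\sigma(t,\alpha(t))^4],\qquad
\Gamma(t)=\E\Big[\sum_j\lambda_j(t)g_j(t)^3\Big].
\]
These functions are continuous. We distinguish two cases, and attach to each an index $m$, a scale $\nu$ and a speed $v_*$:
\begin{align*}
&\text{Case I, }\Gamma\equiv0\text{ (no downward jumps):}&&m=2,&&\nu=\delta^{-1/3},&&v_*=\Big(\frac{\mu S}{4\bar k}\Big)^{1/3};\\
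&\text{Case II, }\Gamma\not\equiv0:&&m=1,&&\nu=\delta^{-1/2},&&v_*=\Big(\frac{\mu\Gamma}{6\bar k}\Big)^{1/2}.
\end{align*}
In both cases $\delta\nu=\nu^{-m}$.

\begin{theorem}[Leading term of the cost]\label{thm:value}
Under Assumptions \ref{ass} and \ref{ass2},
\[
\lim_{\delta\downarrow0}\nu^mV(\delta)=\mathcal V:=\Big(1+\frac1m\Big)\int_0^T\bar k\,v_*\,\dd t .
\]
That is, in Cases I and II respectively,
\[
V(\delta)\sim\frac32\,\delta^{2/3}\int_0^T\Big(\frac{\mu S\bar k^2}{4}\Big)^{1/3}\dd t,
\qquad
V(\delta)\sim\delta^{1/2}\int_0^T\Big(\frac{2\mu\Gamma\bar k}{3}\Big)^{1/2}\dd t .
\]
\end{theorem}

\begin{theorem}[The mean reserve and the distribution around it]\label{thm:shape}
Suppose Assumptions \ref{ass} and \ref{ass2} hold. Let $X^\delta$ be the reserve under any asymptotically optimal family, and $Y^\delta=X^\delta-\E[X^\delta]$. The following hold as $\delta\downarrow0$.
\begin{enumerate}
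\item Uniformly on $[0,T]$, we have $\E[X^\delta(t)]=x_0-\nu\int_0^tv_*(s)\,\dd s+o(\nu)$.
\item In Case I, let $\mathsf m^\delta_{t,i}$ be the law of $\nu Y^\delta(t)$ given $\alpha(t)=e_i$. Let $\mathsf m_{t,i}$ be the law of $\frac{\sigma(t,e_i)^2}{2v_*(t)}(1-\mathcal E)$, where $\mathcal E$ is standard exponential. Then, for the quadratic Wasserstein distance $\mathcal W_2$,
\[
\int_0^T\sum_i\pi_i(t)\,\mathcal W_2(\mathsf m^\delta_{t,i},\mathsf m_{t,i})^2\,\dd t\to0 .
\]
\item In Case II, for every Lipschitz function $\psi$ that vanishes near $0$,
\[
\nu\,\E\int_0^T\psi(Y^\delta(t))\,\dd t\to\int_{\{v_*>0\}}\frac1{v_*(t)}\,\E\Big[\sum_j\lambda_j(t)\int_0^{g_j(t)}\psi(-z)\,\dd z\Big]\dd t .
\]
\end{enumerate}
\end{theorem}

Thus in Case I the reserves form an exponential layer of width $\delta^{1/3}$ under a falling barrier. In Case II the dispersion comes from a fraction of order $\delta^{1/2}$ of the banks, which lie at a distance of order one below the mean.

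\begin{theorem}[Finitely many banks]\label{thm:N}
Suppose Assumptions \ref{ass} and \ref{ass2} hold.
\begin{enumerate}
\item There is $\delta_0>0$ such that, up to constant factors independent of $N\geq2$ and $\delta\in(0,\delta_0]$,
\[
V_N(\delta)\asymp\delta^{2/3}\ \text{ in Case I},\qquad
V_N(\delta)\asymp\delta^{2/3}+\min\{N\delta,\delta^{1/2}\}\ \text{ in Case II}.
\]
\item In Case II, let $\delta\downarrow0$ and $N=N(\delta)\ge2$. Then $V_N(\delta)/V(\delta)\to1$ if and only if $N\delta^{1/2}\to\infty$, and $V_N(\delta)/V(\delta)\to0$ if and only if $N\delta^{1/2}\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm:value} is proved by constructing a control (Proposition \ref{prop:upper}) and a dual process (Proposition \ref{prop:lower}) whose values match. The duality gap then controls the reserve under any other good control, which gives Theorem \ref{thm:shape}. The existence of an optimal control is never needed.
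\end{remark}

We now state the auxiliary results. A \emph{test process} is a process
\[
p(t)=-\int_0^t\eta\,\dd s+\int_0^tq\,\dd B+\sum_j\int_0^ts_j\,\dd\tilde\Phi_j
\]
with predictable $\eta,q,s_j$ of finite norm, such that $\E[p(t)]=0$ for all $t$. It is \emph{feasible} if, almost surely,
\[
c(t,\alpha^\flat(t))\,p(t)\le\delta\,\kappa(t,\alpha^\flat(t))\quad\text{for all }t\in[0,T].
\]
For a test process, put
\begin{gather*}
\hat Y=\frac1\mu\big(\eta+Ap-\E[\eta+Ap]\big),\qquad
\mathcal L(p)=\E\int_0^T\Big(\sigma q+\sum_j\lambda_j\gamma^js_j\Big)\dd t,\\
\mathcal D(p)=\mathcal L(p)-\frac\mu2\|\hat Y\|^2-\frac12\|bp\|^2-\frac1{2\beta}\E[p(T)^2].
\end{gather*}

For $N$ banks, a test process is a family $(p^n)$ with $\av p=0$ in place of $\E[p]=0$. Each $p^n$ has the above form in $(B^n,\tilde\Phi^n)$, plus square integrable stochastic integrals with respect to the noises of the other banks. We then centre $\hat Y^n$ by $\av{\cdot}$, and average $\mathcal L$, $\mathcal D$ and all squared norms over $n$.

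\begin{lemma}\label{lem:dual}
For every admissible control and every feasible test process, in the mean-field model or with $N$ banks,
\[
J_\delta\ge\mathcal D(p)+\frac\mu2\|Y-\hat Y\|^2 .
\]
\end{lemma}

Next, fix a positive function $v\in C^1([0,T])$ and set
\[
\Lambda(t)=\int_0^tv\,\dd s,\quad\theta(t)=\frac{\sigma(t,\alpha(t))^2}{2v(t)},\quad
W(t)=\int_0^t\sigma\,\dd B,\quad F(t)=\sum_j\int_0^tg_j\,\dd\Phi_j .
\]
For a parameter $\nu\geq1$ define
\begin{align*}
Z(t)&=\sup_{s\le t}\{W(s)-W(t)-\nu(\Lambda(t)-\Lambda(s))\},\\
Q(t)&=\sup_{s\le t}\{F(t)-F(s)-\nu(\Lambda(t)-\Lambda(s))\},\\
\hat Q(t)&=\sum_{\tau\le t}\big(\Delta F(\tau)-\nu v(\tau)(t-\tau)\big)^+,
\end{align*}
where $\tau$ runs over the switching times. The processes $Z$ and $Q$ are the distances to a barrier falling at speed $\nu v$ that are created by the Brownian noise and by the downward jumps. Below, $C$ denotes constants that do not depend on $\delta$, $\nu$, $N$ or $t$.

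\begin{lemma}\label{lem:Z}
\leavevmode
\begin{enumerate}
\item $\Pb(\nu Z(t)>x\mid\alpha)\le e^{-x/C}$ for all $x\geq0$.
\item If $0<s<t$ are not switching times, the conditional law of $(\nu Z(s),\nu Z(t))$ given $\alpha$ converges, as $\nu\to\infty$, to that of two independent exponential variables with means $\theta(s)$ and $\theta(t)$.
\item $\E[(\nu Z(t))^2]\le2\E[\theta(t)^2]+o(1)$, uniformly in $t$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:Q}
\leavevmode
\begin{enumerate}
\item $Q(t)=F(t)-\nu\int_0^tv\ind_{\{Q>0\}}\dd s$. In particular, $Q\le F(T)$ and $\nu\int_0^Tv\ind_{\{Q>0\}}\dd s\le F(T)$.
\item $\E[\hat Q(t)^l]\le C_l/\nu$ for every integer $l\ge1$.
\item If $\psi$ is continuous and $|\psi(z)|\le Cz^2$, then $\nu\E\int_0^T\psi(Q)\dd t$ and $\nu\E\int_0^T\psi(\hat Q)\dd t$ both converge to
\[
\int_0^T\frac1v\,\E\Big[\sum_j\lambda_j\int_0^{g_j}\psi(z)\,\dd z\Big]\dd t .
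\]
In particular, $\nu\|Q\|^2$ and $\nu\|\hat Q\|^2$ converge to $\int_0^T\Gamma/(3v)\,\dd t$.
\end{enumerate}
\end{lemma}

The three lemmas are proved in Appendix \ref{sec:aux}. Under Assumption \ref{ass2}, set
\[
\mathcal C(v)=\int_0^T\frac{\bar k\,v_*^{m+1}}{m\,v^m}\,\dd t=
\begin{cases}\int_0^T\mu S/(8v^2)\,\dd t&\text{in Case I},\\[2pt]
\int_0^T\mu\Gamma/(6v)\,\dd t&\text{in Case II}.\end{cases}
\]

\begin{proposition}\label{prop:upper}
Under Assumptions \ref{ass} and \ref{ass2}, for every positive $v\in C^1([0,T])$,
\[
\limsup_{\delta\downarrow0}\nu^mV(\delta)\le\int_0^T\bar kv\,\dd t+\mathcal C(v).
\]
\end{proposition}

\begin{proposition}\label{prop:lower}
Suppose Assumptions \ref{ass} and \ref{ass2} hold, and let $v\in C^1([0,T])$ satisfy $v>v_*$. For all small $\delta$ there is a feasible test process $p$ such that $\nu^m\mathcal D(p)\to(m+1)\mathcal C(v)$. Moreover, $\|\nu\hat Y-(\theta-\nu Z)\|\to0$ in Case I, and $\|\hat Y+\hat Q\|\le C/\nu$ in Case II.
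\end{proposition}

\subsection{Proofs of the main results}

Two elementary processes will be used to build test processes. The first is
\[
\ell_h(t)=\min\{1,(t-\tau(t))/h\},\qquad h>0,
\]
where $\tau(t)$ is the last switching time in $[0,t]$, and $\ell_h=1$ before the first switch. It vanishes at switching times, and $\Pb(\ell_h(t)<1)\le h\max_i\sum_{j\neq i}\zeta_{ij}$. If $f$ is Lipschitz in $t$, then $f(t,\alpha(t))\ell_h(t)$ has bounded drift and bounded jump coefficients, so its mean is Lipschitz.

The second is the Ornstein--Uhlenbeck process
\[
\dd O=-L^2O\,\dd t+L\,\dd B,\qquad O(0)=0,\qquad L\ge1 .
\]
It is centred Gaussian with variance at most $1/2$, and is independent of $\alpha$. Hence $\tanh O$ has mean zero, its diffusion coefficient $L/\cosh^2O$ has mean at least $L/C$, and its drift has norm at most $CL^2$, with $C$ independent of $L$.

\begin{proof}[Proof of Theorem \ref{thm:zero}]
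Since $J_\delta\downarrow J_0$ for each control, $V(\delta)\downarrow V(0)$.

Suppose that $\mathcal O$ is dense. Given $h>0$, choose finitely many points $t_l\in\mathcal O\cap(0,T)$ that divide $[0,T]$ into intervals of length at most $h$. Take $w=0$, and let $\xi$ move only at these points. If $c(t_l,\cdot)>0$, use the jump to make $X(t_l)=\min\{X(t_l-),-H_l\}$. If $c(t_l,\cdot)<0$, make $X(t_l)=\max\{X(t_l-),H_l\}$. As $X(t_l-)\in L^2$, the constants $H_l$ can be chosen successively so large that $\E[Y(t_l)^2]\le h$. Between these points $\dd Y=-(AY-\E[AY])\dd t+\dd M$, and Gronwall's lemma gives $\E[Y(t)^2]\le Ch$ on $[0,T]$, with $C$ independent of $h$. Thus $V(0)=0$.

Suppose now that $\mathcal O$ is not dense. The finitely many closed sets $\{t:c(t,e_i)\ge0\ge c(t,e_j)\}$ cover an interval, so one of them contains an open interval. Fix such a pair $(i,j)$, where $i=j$ is allowed. Let $\chi\ge0$ be smooth, nonzero and compactly supported in this interval. Put $G_i=\ell_1\ind_{\{\alpha=e_i\}}$, $G_j=\ell_1\ind_{\{\alpha=e_j\}}$ and
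\[
p=\chi\,\E[G_i]\,G_j\,(1+\tanh O)-\chi\,\E[G_j]\,G_i\,(1-\tanh O).
\]
By independence, $\E[p]=0$. We have $p=0$ at switching times and $cp\le0$ at all other times, so $p$ is feasible for $\delta=0$. Its jump coefficients are bounded uniformly in $L$, and
\[
q=\chi\,(\E[G_i]G_j+\E[G_j]G_i)\,L/\cosh^2O .
\]
Since $\E[G_i(t)]\E[G_j(t)]>0$ for $t>0$, we get $\mathcal L(p)\ge L/C-C$, which is positive for large $L$. For $\vartheta>0$ the process $\vartheta p$ is feasible, and $\mathcal D(\vartheta p)=\vartheta\mathcal L(p)-O(\vartheta^2)$. Lemma \ref{lem:dual} gives $V(0)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
\emph{Step 1: the control.} In Case I let
\[
U=Z-\frac{\theta^\nu}{\nu},\qquad\theta^\nu(t)=\nu^{1/2}\int_{(t-\nu^{-1/2})^+}^t\theta(s)\,\dd s .
\]
In Case II let $U=Z'+Q$, where $Z'$ is defined as $Z$ with $(\nu^{3/4},1)$ in place of $(\nu,v)$. In both cases $|U|\le\Theta:=C+2\sup|W|+F(T)$, and $\Theta$ has all moments. We now replace the terminal value $U(T)$ by $\max\{U(T),\delta^{-1/6}\}$. After this change,
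\begin{equation}\label{terminal}
\operatorname{Var}U(T)\le\E\big[((\Theta-\delta^{-1/6})^+)^2\big]\le\delta\,\E[\Theta^8]=o(\nu^{-m}).
\end{equation}
Take $w=0$ and
\begin{equation}\label{K}
K(t)=M(t)+U(t)+\nu\Lambda(t)+2\nu^{3/4}t,\qquad\xi=\int_0^\cdot\frac{\dd K}{c}.
\end{equation}

We check that $K$ is nondecreasing for large $\nu$. The process $M-W+F$ is the sum of the upward jumps and of a process with bounded derivative. In Case I we have $F=0$, the process $Z+W+\nu\Lambda$ is the running maximum of $W+\nu\Lambda$, and $\theta^\nu/\nu$ has bounded derivative. In Case II, $Z'+W+\nu^{3/4}t$ is a running maximum, and
\begin{equation}\label{idle}
Q(t)-F(t)+\nu\Lambda(t)=\nu\int_0^tv\ind_{\{Q=0\}}\dd s .
\end{equation}
In both cases a remaining term $\nu^{3/4}t$ dominates the bounded derivatives. The change at $T$ adds a nonnegative jump. So the control is admissible.

\emph{Step 2: the transaction cost.} We have $\sup_t|K-\nu\Lambda|\le\sup|M|+\Theta+C\nu^{3/4}$. Almost surely, therefore, $\dd K/\nu\to v\,\dd t$ weakly on $[0,T]$. Each path of $k(t,\alpha^\flat(t))$ is bounded and has finitely many discontinuities. By dominated convergence,
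\begin{equation}\label{trans}
\nu^m\delta\,\E\int\kappa\,\dd\xi=\frac1\nu\,\E\int k\,\dd K\to\int_0^T\bar kv\,\dd t .
\end{equation}

\emph{Step 3: the dispersion.} Put $Y^0=\E[U]-U$ and $I(t)=\int_0^tAY^0\dd s$. By \eqref{reduced} and \eqref{K}, $Y=Y^0-\int_0^\cdot(AY-\E[AY])\dd s$. Gronwall's lemma gives
\begin{equation}\label{gron}
\sup_t\E[(Y(t)-Y^0(t))^2]\le C\sup_t\E[I(t)^2].
\end{equation}

In Case I, $\theta^\nu(t)\to\theta(t)$ boundedly at every $t>0$ that is not a switching time. By Lemma \ref{lem:Z}, given $\alpha$ and for almost every $(s,t)$, the variables $\nu U(s)$ and $\nu U(t)$ converge jointly, with all moments, to independent centred variables with variances $\theta(s)^2$ and $\theta(t)^2$. Their conditional moments are uniformly bounded, and $A$ is a function of time and of the chain. Dominated convergence gives $\nu\E[U(t)]\to0$ for $t\in(0,T)$, and
\begin{gather*}
\nu^2\|Y^0\|^2\to\|\theta\|^2=\int_0^T\frac{S}{4v^2}\,\dd t,\\
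\nu^2\sup_t\E[I(t)^2]\le\int_0^T\!\!\int_0^T\big|\E[A(s)A(t)\,\nu Y^0(s)\,\nu Y^0(t)]\big|\,\dd s\,\dd t\to0 .
\end{gather*}

In Case II, $\|Z'\|^2\le C\nu^{-3/2}$ by Lemma \ref{lem:Z}, and $\int_0^TQ\,\dd t\le CF(T)^2/\nu$ by Lemma \ref{lem:Q}. Hence
\[
\nu\|Y^0\|^2\le\nu\|U\|^2\to\int_0^T\frac{\Gamma}{3v}\,\dd t,\qquad
\sup_t\E[I(t)^2]\le C\,\E\Big[\Big(\int_0^TU\dd t\Big)^2\Big]\le C\nu^{-3/2}.
\]

In both cases, \eqref{terminal} and \eqref{gron} now give $\limsup\nu^m\frac\mu2\|Y\|^2\le\mathcal C(v)$ and $\nu^m\E[Y(T)^2]\to0$. Together with \eqref{trans}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
\emph{Step 1: a nonnegative process with small mean.} In Case I let $R=\mu Z^2/(2\nu v)$. The running maximum $Z+W+\nu\Lambda$ increases only when $Z=0$, so It\^o's formula gives
\begin{equation}\label{R1}
\dd R=\Big\{\mu\Big(\frac\theta\nu-Z\Big)-\frac{v'}vR\Big\}\dd t-\frac{\mu\sigma Z}{\nu v}\,\dd B .
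\end{equation}
By Lemma \ref{lem:Z}, $\E[R(t)^2]\le C\delta^2$ and $\E[R(t)]\le\delta(\mu S/(4v^3)+o(1))$, uniformly in $t$.

In Case II let
\[
R(t)=\sum_{\tau\le t}\frac{\mu}{2\nu v(\tau)}\Big(\big(\Delta F(\tau)-\nu v(\tau)(t-\tau)\big)^+\Big)^2 .
\]
Then $0\le R\le C\hat Q/\nu$ and
\begin{equation}\label{R2}
\dd R=-\mu\hat Q\,\dd t+\sum_j\frac{\mu g_j^2}{2\nu v}\,\dd\Phi_j .
\end{equation}
The compensation formula and the substitution $s=t-y/\nu$ give
\[
\E[R(t)]=\frac1{\nu^2}\int_0^{\nu t}\frac{\mu}{2v(s)}\sum_{i\ne j}\pi_i(s)\zeta_{ij}\Big(\big(\gamma^j(s,e_i)^--v(s)y\big)^+\Big)^2\dd y .
\]
The integrand vanishes for $y\ge C$. By uniform continuity, $\E[R(t)]\le\delta(\mu\Gamma/(6v^2)+o(1))$, uniformly in $t$. In both cases we have shown that
\begin{equation}\label{meanR}
\E[R(t)]\le\delta\big\{\bar k(t)\,(v_*(t)/v(t))^{m+1}+o(1)\big\}\quad\text{uniformly in }t .
\end{equation}

\emph{Step 2: feasibility.} For $h\in(0,1)$ choose $\tilde k$, of class $C^1$ in $t$, with $(1-h)k\le\tilde k\le k$. Put $k_h(t)=\tilde k(t,\alpha(t))\ell_h(t)$. As $k_h$ vanishes at switching times, $0\le k_h(t)\le k(t,\alpha^\flat(t))$ under either convention. Also, $\E[k_h]\to\bar k$ uniformly as $h\downarrow0$. Define
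\[
P=\delta k_h-R,\qquad p=P-\E[P].
\]
Since $\max(v_*/v)<1$, by \eqref{meanR} we can fix $h$ and $h_0>0$ such that
\begin{equation}\label{slack}
\E[P(t)]\ge3h_0\delta\quad\text{for all $t$ and all small }\delta .
\end{equation}
Then $p\le P\le\delta k_h$, so $p$ is a feasible test process.

\emph{Step 3: the dual value.} The term $\delta k_h$ contributes at most $C\delta$ to $\eta$ and to $s_j$, and nothing to $q$. Deterministic terms in $\eta$ do not affect $\hat Y$.

In Case I, $\E[p(t)^2]\le C\delta^2$. By \eqref{R1}, $q=\mu\sigma Z/(\nu v)$, and $\nu\hat Y$ differs from $\theta-\nu Z-\E[\theta-\nu Z]$ by at most $C\nu\delta$ in norm. Lemma \ref{lem:Z} gives
\[
\|\E[\theta-\nu Z]\|\to0,\qquad\frac\mu2\|\theta-\nu Z\|^2\to\mathcal C(v),\qquad
\nu^2\mathcal L(p)\to\E\int_0^T\frac{\mu\sigma^2\theta}{v}\,\dd t=4\,\mathcal C(v).
\]
Hence $\nu^2\mathcal D(p)\to3\,\mathcal C(v)$.

In Case II, $\E[p(t)^2]\le C\nu^{-2}$. By \eqref{R2}, $q=0$, $s_j=-\mu g_j^2/(2\nu v)+O(\delta)$, and $\eta+\mu\hat Q$ is deterministic up to a term bounded by $C/\nu$. As $\E[\hat Q]\le C/\nu$, we get $\|\hat Y+\hat Q\|\le C/\nu$. Since $-\gamma^jg_j^2=g_j^3$, Lemma \ref{lem:Q} gives
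\begin{equation}\label{dual2}
\nu\mathcal L(p)\to\int_0^T\frac{\mu\Gamma}{2v}\,\dd t=3\,\mathcal C(v),\qquad\frac{\mu\nu}2\|\hat Y\|^2\to\mathcal C(v).
\end{equation}
Hence $\nu\mathcal D(p)\to2\,\mathcal C(v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Let $v\in C^1$ satisfy $v>v_*$. By Lemma \ref{lem:dual} and the two propositions,
\[
(m+1)\mathcal C(v)\le\liminf\nu^mV(\delta)\le\limsup\nu^mV(\delta)\le\int_0^T\bar kv\,\dd t+\mathcal C(v).
\]
Let $v\to v_*$ uniformly. The integrand of $\mathcal C(v)$ is at most $\bar kv_*/m$ and converges to this value. Both outer terms therefore tend to $\mathcal V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
Let $f$ be continuous on $[0,T]$. For $|\vartheta|$ small, the unit cost $\kappa+\vartheta fc$ is positive, and it replaces $\bar k$ by $\bar k+\vartheta f$. Let $\mathcal V(\vartheta)$ be the corresponding constant in Theorem \ref{thm:value}. The explicit formulas give $\mathcal V'(0)=\int_0^Tfv_*\dd t$. Using $(u^\delta,\xi^\delta)$ in the perturbed problem, we obtain
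\[
\nu^mJ_\delta(u^\delta,\xi^\delta)+\frac\vartheta\nu\,\E\int f\,\dd K^\delta\ge\mathcal V(\vartheta)+o(1).
\]
The first term tends to $\mathcal V(0)$. Dividing by $\vartheta$, and letting $\delta\downarrow0$ and then $\vartheta\to0$ from either side, we get $\nu^{-1}\E\int f\dd K^\delta\to\int fv_*\dd t$. Thus the measures $\nu^{-1}\dd\E[K^\delta]$ converge weakly to $v_*\dd t$. The limit has no atoms, so the distribution functions converge uniformly. By \eqref{reduced},
\[
\big|\E[X^\delta(t)]-x_0+\E[K^\delta(t)]\big|\le CJ_\delta(u^\delta,\xi^\delta)^{1/2}\to0,
\]
and part 1 follows.

Now take $v$ and $p$ as in Proposition \ref{prop:lower}. Lemma \ref{lem:dual} gives
\begin{equation}\label{gap}
\limsup\nu^m\|Y^\delta-\hat Y\|^2\le d(v):=\frac2\mu\big(\mathcal V-(m+1)\mathcal C(v)\big),
\end{equation}
and $d(v)\to0$ as $v\to v_*$.

In Case I, $\limsup\|\nu Y^\delta-(\theta-\nu Z)\|^2\le d(v)$. By Lemma \ref{lem:Z}, for $t>0$ the law of $\theta(t)-\nu Z(t)$ given $\alpha(t)=e_i$ converges in $\mathcal W_2$, with bounded distance, to that of $\frac{\sigma(t,e_i)^2}{2v(t)}(1-\mathcal E)$. By the triangle inequality, the upper limit of the square root of the integral in part 2 is at most $d(v)^{1/2}+C\max|1/v-1/v_*|$, with $C$ independent of $v$. Since $v_*>0$, letting $v\to v_*$ proves part 2.

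In Case II, the hypothesis on $\psi$ implies $|\psi(y)-\psi(y')|\le C|y-y'|(|y|+|y'|)$. The limit of $\nu\|\hat Q\|^2$ is bounded uniformly in $v>v_*$, because $\Gamma/v\le Cv_*$. By \eqref{gap} and the Cauchy--Schwarz inequality,
\[
\limsup\nu\,\E\int_0^T|\psi(Y^\delta)-\psi(-\hat Q)|\,\dd t\le C\,d(v)^{1/2},
\]
with $C$ independent of $v$. Apply Lemma \ref{lem:Q} to $\psi(-\,\cdot)$ and let $v\to v_*$. The expectation in the limit given by that lemma is at most $C\Gamma\le Cv_*^2$ in absolute value, so dominated convergence proves part 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:N}]
Write $k_0=\min k$.

\emph{Step 1: upper bounds.} Take $w^n=0$ and $K^n=M^n+U^n+H$, where the $U^n$ are the independent copies of a process $U$ from the proof of Proposition \ref{prop:upper}, and $H$ is common to all banks. Then
\[
Y^n=Y^{0,n}-\int_0^\cdot(A^nY^n-\av{AY})\,\dd s,\qquad Y^{0,n}=\av U-U^n,
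\]
which does not involve $H$. We have $\E\av{Y^0(t)^2}\le\operatorname{Var}U(t)$. With $I^n=\int_0^\cdot A^nY^{0,n}\dd s$, inequality \eqref{gron} holds after averaging over $n$, uniformly in $N$.

First use, in either case, the process $U$ of Case I with $\nu=\delta^{-1/3}$ and $v=1$. Put $H(t)=\nu t+2\nu^{3/4}t+\sum_lF^l(t)$. The last sum cancels the downward jumps of $M^n$, so $K^n$ is nondecreasing. We have $\|Y^0\|^2\le C\nu^{-2}$ and $\E\av{I(t)^2}\le C\|Y^0\|^2$. With \eqref{terminal}, this gives
\begin{equation}\label{N1}
V_N(\delta)\le C\delta^{2/3}+CN\delta\,\E[F(T)].
\end{equation}

Next, in Case II, use the process $U$ of Case II and
\[
H(t)=\nu\int_0^tv\,\ind_{\{\max_lQ^l>0\}}\dd s+2\nu^{3/4}t .
\]
By \eqref{idle}, $K^n$ is still nondecreasing. Since $|I^n|\le C\int_0^T(U^n+\av U)\dd t$, the dispersion estimates of Proposition \ref{prop:upper} hold uniformly in $N$. Compared with \eqref{K}, each bank saves at least $\delta\nu k_0\int_0^Tv\,\Pb(Q(t)=0)^N\dd t$. Lemma \ref{lem:Q} gives $\int_0^Tv\,\Pb(Q(t)>0)\dd t\le\E[F(T)]/\nu$. By Jensen's inequality for the probability measure $v\,\dd t/\Lambda(T)$, uniformly in $N$,
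\begin{equation}\label{N2}
\nu V_N(\delta)\le\int_0^T\bar kv\,\dd t+\mathcal C(v)-k_0\Lambda(T)\Big(1-\frac{\E[F(T)]}{\nu\Lambda(T)}\Big)^N+o(1).
\end{equation}
The upper bounds in part 1 follow from \eqref{N1} and \eqref{N2}.

\emph{Step 2: lower bounds of the right order.} Let $R^n\ge0$ have a common initial value and satisfy $\av R\le\delta k_0$. Then $p^n=\av R-R^n$ is feasible. Suppose that $\dd R^n=\eta^n\dd t-q^n\dd B^n-\sum_js^n_j\dd\tilde\Phi^n_j$. Since empirical centring does not increase norms, Lemma \ref{lem:dual} gives
\begin{equation}\label{N3}
V_N(\delta)\ge\Big(1-\frac1N\Big)\E\int_0^T\Big\langle\sigma q+\sum_j\lambda_j\gamma^js_j\Big\rangle\dd t-C\|\eta\|^2-C\sup_t\E\av{R(t)^2}.
\end{equation}
In this step $\delta\leq1$, the number $\vartheta\in(0,1)$ is small, and $C$ does not depend on $\vartheta$.

First take $R^n=\frac12\vartheta\delta k_0(1-\tanh O^n)$, with $O^n$ driven by $B^n$ and $L=\delta^{-1/3}$. Then \eqref{N3} gives
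\[
V_N(\delta)\ge\vartheta\delta L/C-C\vartheta^2\delta^2L^4=(\vartheta/C-C\vartheta^2)\,\delta^{2/3}.
\]

In Case II put $r=\min\{N\delta,\delta^{1/2}\}$, and define, from one switching time to the next,
\[
\dd R^n=-\frac{R^n}{r}\,\dd t+\vartheta r\,\ind_{\{\av{R(t-)}\le\delta k_0/2\}}\sum_j\ind_{\{g^n_j>0\}}\dd\Phi^n_j,\qquad R^n(0)=0 .
\]
No two banks switch simultaneously, so the jumps of $\av R$ are at most $\vartheta r/N\le\vartheta\delta$. Thus $\av R\le\delta k_0$ if $\vartheta\le k_0/2$. From $R^n(t)\le\vartheta r\sum_j\int_0^te^{-(t-s)/r}\dd\Phi^n_j(s)$ we obtain
\[
\E[R^n(t)]\le C\vartheta r^2\le C\vartheta\delta,\qquad\E[R^n(t)^2]\le C\vartheta^2r^3,\qquad\|\eta\|^2\le C\vartheta^2r .
\]
By Markov's inequality, $\Pb(\av{R(t-)}>\delta k_0/2)\le C\vartheta$. The first expectation in \eqref{N3} is therefore at least $\vartheta r(\E[F(T)]-C\vartheta)$, and $\E[F(T)]>0$. For small fixed $\vartheta$ we get $V_N(\delta)\ge r/C'$, with $C'$ independent of $N$ and $\delta$. This proves part 1, and hence the last assertion of part 2.

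\emph{Step 3: the mean-field constant.} We are in Case II. Letting $\delta\downarrow0$ and then $v\to v_*$ in \eqref{N2} gives $\limsup\nu V_N(\delta)\le\mathcal V$. Along a sequence with $N/\nu\le C_1$ it gives
\[
\limsup\nu V_N(\delta)\le\mathcal V-k_0\Lambda_*\exp\big(-C_1\E[F(T)]/\Lambda_*\big)<\mathcal V,\qquad\Lambda_*=\int_0^Tv_*\dd t .
\]
It remains to prove that $\liminf\nu V_N(\delta)\ge\mathcal V$ when $N/\nu\to\infty$.

Fix $v>v_*$, and let $P^n$ be the independent copies of the process $P$ in the proof of Proposition \ref{prop:lower}. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[h_0,\infty)$. Put
\[
\Pi=\av P/\delta,\qquad\tilde p^n=P^n-\av P,\qquad p^n=\chi(\Pi)\tilde p^n,\qquad f^n=\tilde p^n-p^n .
\]
Then $\av p=0$. As $\chi(\Pi)\Pi\ge0$, we have $p^n\le\chi(\Pi)P^n\le\delta k_h^n$, so $p$ is feasible. We show that $f$ is negligible.

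We have $|P^n|\le C(\delta+\hat Q^n/\nu)$ and $|\Delta P^n|\le C/\nu$, and between switches $|\dd P^n/\dd t|\le C(\delta+\hat Q^n)$. Recall that $\delta=\nu^{-2}$. By Lemma \ref{lem:Q}, $\operatorname{Var}\Pi(t)\le C\nu/N$. By \eqref{slack} and Chebyshev's inequality, the event $G(t)=\{\Pi(t-)<2h_0\}$ has probability at most $C\nu/N$. The jumps of $\Pi$ are at most $C\nu/N$, which is eventually smaller than $h_0$. So the drift and the jump coefficients of $f$ vanish outside $G(t)$.

A switch of bank $l$ changes $f^n$ by at most
\[
C\,\frac\nu N\,|\tilde p^n(t-)|+\frac C\nu\Big(\ind_{\{l=n\}}+\frac1N\Big).
\]
Since $\E|\tilde p^n|\le C\delta$, it follows that $|\mathcal L(f)|\le C/N=o(1/\nu)$. Summing the compensators over $l$ and adding the derivative between switches, we find that the drift $\eta_f^n$ of $f^n$ satisfies
\[
|\eta^n_f|\le C\,\ind_G\Big\{\hat Q^n+\av{\hat Q}+\frac1\nu+\nu\big(1+\nu\av{\hat Q}\big)|\tilde p^n|\Big\}.
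\]
Consequently,
\[
\nu\av{\eta_f^2}\le C\,\ind_G\,\big(1+\nu\av{\hat Q}\big)^2\big(1+\nu\av{\hat Q^2}\big).
\]
By independence and part 2 of Lemma \ref{lem:Q}, the $l$-th moments of $\sum_n\hat Q^n$ and $\sum_n(\hat Q^n)^2$ are at most $C_l\sum_{i=1}^l(N/\nu)^i$. For $N\ge\nu$, all moments of $\nu\av{\hat Q}$ and $\nu\av{\hat Q^2}$ are therefore bounded. The Cauchy--Schwarz inequality gives $\nu\|\eta_f\|^2\le C(\nu/N)^{1/2}\to0$.

Finally, $\mathcal L(\tilde p)$ is $1-1/N$ times its mean-field counterpart, so $\nu\mathcal L(p)\to3\,\mathcal C(v)$ by \eqref{dual2}. Also, $\E\av{p(t)^2}\le C\nu^{-2}$, and the process $\hat Y$ associated with $p$ satisfies $\|\hat Y\|\le\|\hat Q\|+C/\nu+\|\eta_f\|/\mu$. Hence $\liminf\nu\mathcal D(p)\ge2\,\mathcal C(v)$. Apply Lemma \ref{lem:dual} and let $v\to v_*$.
\end{proof}

\section{Application: two regimes with a loss at the change of regime}\label{sec:app}

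We return to the setting with two regimes of \cite[Section 4]{GK}. Let $\alpha(0)=e_1$, and let $\sigma$, $\kappa$ and $c_i=c(t,e_i)$ be constants. A bank loses a fixed amount $g\ge0$ on entering the second regime, so that $\gamma^2(t,e_1)=-g$ and $\gamma^1(t,e_2)=0$. The case $g=0$ is the model of \cite{GK} with these constant coefficients. We have
\[
\pi_1(t)=\frac{\zeta_{21}+\zeta_{12}e^{-(\zeta_{12}+\zeta_{21})t}}{\zeta_{12}+\zeta_{21}},
\]
and, when $c_1,c_2>0$,
\[
\bar k(t)=\kappa\Big(\frac{\pi_1(t)}{c_1}+\frac{1-\pi_1(t)}{c_2}\Big).
\]

\begin{corollary}
Suppose Assumption \ref{ass} holds. If $c_1c_2\le0$, then $V(\delta)$ stays bounded away from zero. If $c_1,c_2>0$, then
\[
V(\delta)\sim
\begin{cases}
\displaystyle\frac32\Big(\frac{(\varepsilon-\varrho^2)\sigma^4}{4}\Big)^{1/3}\delta^{2/3}\int_0^T\bar k^{2/3}\dd t&\text{if }g=0,\\[10pt]
\displaystyle\Big(\frac{2(\varepsilon-\varrho^2)\zeta_{12}g^3}{3}\Big)^{1/2}\delta^{1/2}\int_0^T(\pi_1\bar k)^{1/2}\dd t&\text{if }g>0 .
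\end{cases}
\]
In these last two cases, for every level $x\in\mathbb R$ and every asymptotically optimal family, the expected time $\int_0^T\Pb(X^\delta(t)>x)\,\dd t$ spent above $x$ tends to zero.
\end{corollary}

\begin{proof}
Apply Theorems \ref{thm:zero} and \ref{thm:value} with $S=\sigma^4$ and $\Gamma=\pi_1\zeta_{12}g^3$. When $c_1,c_2>0$ we have $v_*>0$, so Theorem \ref{thm:shape} gives $\E[X^\delta]\le x-1$ on $[h,T]$ for any $h>0$ and all small $\delta$. The expected time is then at most $h+\|Y^\delta\|^2$, and $\|Y^\delta\|\to0$.
\end{proof}

\begin{remark}
The leading terms do not depend on $a$, $b$ or $\beta$. In particular, the dependence of $a$ on the regime, which prevents an explicit solution of the adjoint equation in \cite{GK}, plays no part at this order. The singular coefficient enters only through the population average $\bar k$, because banks in expensive regimes must follow the same mean as the others. The last assertion also shows a weakness of a criterion that penalises only departures from the mean: with cheap transactions, it is best met by taking almost all reserves below any fixed default level.
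\end{remark}

\section{Conclusion}\label{sec:conc}

We have determined when cheap transactions remove the dispersion in the strictly convex singular mean-field inter-bank model with regime switching. For a control that acts in one direction in all regimes, we obtained the leading term of the cost, the motion of the mean reserve and the distribution around it. Downward jumps change the exponent from $2/3$ to $1/2$. In their presence, the mean-field model gives the correct leading term for $N$ banks exactly when $N$ is large compared with $\delta^{-1/2}$. We have not treated the boundary case $\varrho^2=\varepsilon$, the rate of convergence when $c$ vanishes on a nowhere dense set of times, or the limit of $V_N/V$ when $N\delta^{1/2}$ tends to a positive constant.

\appendix

\section{Proof of the auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Apply the product rule to $pX$. Both factors have square integrable suprema and square integrable martingale parts, so the stochastic integrals have mean zero. The terms involving $K$ combine as $\int p(t-)\dd K+\sum\Delta p\,\Delta K=\int p(t)\,\dd K$. Since $p$ and $\eta$ have mean zero, $\E[p(T)X(T)]=\E[p(T)Y(T)]$ and $\E[\eta X]=\E[\eta Y]$. Therefore
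\[
\E[p(T)Y(T)]=\mathcal L(p)+\E\int_0^T\{bpw-(\eta+Ap)Y\}\,\dd t-\E\int cp\,\dd\xi .
\]
As $Y$ is centred, $\E[(\eta+Ap)Y]=\mu\E[\hat YY]$. Substituting in \eqref{reduced} and completing the squares gives
\[
J_\delta=\mathcal D(p)+\frac12\|w+bp\|^2+\frac\mu2\|Y-\hat Y\|^2+\frac\beta2\E\Big[\Big(Y(T)-\frac{p(T)}\beta\Big)^2\Big]+\E\int(\delta\kappa-cp)\,\dd\xi .
\]
The last term is nonnegative by feasibility, which proves the claim.

For $N$ banks, apply the product rule to $p^nX^n$ and average over $n$. The noises of the other banks have zero covariation with $M^n$. The identities $\av p=\av\eta=\av Y=0$ replace the conditions on the means, and the computation is unchanged.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Z}]
Condition on $\alpha$ and fix $t$. Read backwards from $t$ in the clock $y=\int_s^t\sigma^2$, the process $W(s)-W(t)$ is a Brownian motion $B'(y)$. If $\theta^-\le\theta\le\theta^+$ on $[s,t]$, then
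\[
\frac{y}{2\theta^+}\le\Lambda(t)-\Lambda(s)\le\frac y{2\theta^-}.
\]
For constants $\theta_0,y_0>0$, Brownian scaling gives the equality in law
\begin{equation}\label{scaling}
\nu\sup_{y\le y_0}\Big\{B'(y)-\frac{\nu y}{2\theta_0}\Big\}\overset{d}{=}\sup_{y\le\nu^2y_0}\Big\{B'(y)-\frac{y}{2\theta_0}\Big\}.
\end{equation}
As $\nu\to\infty$, the right-hand side increases to an exponential variable with mean $\theta_0$. Taking for $\theta_0$ a deterministic upper bound $\bar\theta$ of $\theta$ proves part 1.

Let $Z_h(t)$ be the supremum defining $Z(t)$, restricted to the window $[(t-h)^+,t]$. Then
\[
\Pb(Z(t)\ne Z_h(t)\mid\alpha)\le\Pb\Big(\sup_{y\ge\nu^2h\min\sigma^2}\Big\{B'(y)-\frac y{2\bar\theta}\Big\}>0\Big)\to0,
\]
uniformly in $t$ and $\alpha$. Let $\theta^-_h(t)$ and $\theta^+_h(t)$ be the infimum and the supremum of $\theta$ on the window. For $t>0$, the variable $\nu Z_h(t)$ lies between two variables of the form \eqref{scaling} with $\theta_0=\theta_h^\pm(t)$. Also, $Z_h(s)$ and $Z_h(t)$ are conditionally independent when $h<t-s$. Letting $\nu\to\infty$ and then $h\downarrow0$ proves part 2, since $\theta$ is continuous at $s$ and $t$.

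The same bounds, part 1 and the Cauchy--Schwarz inequality give $\E[(\nu Z(t))^2]\le2\E[\theta_h^+(t)^2]+o(1)$, uniformly in $t$. The window contains a switch with probability $O(h)$, and $\sigma^2/v$ is uniformly continuous in time. Hence $\E[\theta^+_h(t)^2]\to\E[\theta(t)^2]$ uniformly as $h\downarrow0$, which proves part 3.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Q}]
By its definition, $Q$ has the same jumps as $F$. Between jumps it decreases at speed $\nu v$ until it reaches zero, where it stays. This is part 1.

The variable $\hat Q(t)$ is at most a constant times the number of switches in $[(t-C/\nu)^+,t]$. The rates are bounded, so this number is stochastically dominated by a Poisson variable with mean $O(1/\nu)$. Part 2 follows.

For part 3, fix a path with no switch at $T$. For large $\nu$, each of $Q$ and $\hat Q$ returns to zero after every jump of $F$, before the next jump and before $T$. After a jump at $\tau$ it descends from $\Delta F(\tau)$ at speed $\nu v(\tau)(1+o(1))$. Thus both $\nu\int_0^T\psi(Q)\dd t$ and $\nu\int_0^T\psi(\hat Q)\dd t$ converge to
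\[
\sum_{\tau\le T}\frac1{v(\tau)}\int_0^{\Delta F(\tau)}\psi(z)\,\dd z .
\]
Both processes are bounded by $F(T)$, and are nonzero for a total time at most $F(T)/(\nu\min v)$. The two expressions are therefore dominated by $CF(T)^3$, which is integrable. Dominated convergence and the compensation formula complete the proof.
\end{proof}

\end{document}
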